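# Testing for a density ratio model with unknown basis: the critical sample size and the minimax rate

Claude

*Autonomous unpublished manuscript*

Under a multisample density ratio model, $N$ densities are exponential tilts of one carrier along $d$ basis functions. We ask whether the existence of such a model can be checked when neither the carrier nor the basis is specified and each density is seen through only $m$ observations. The log-densities are assumed to lie in a Hölder ball of order $s$ on $[0,1]^p$, and lack of fit is their root mean square $L_2$ distance from the best model. As $N\to\infty$ with $m$ fixed, every fixed amount of lack of fit can be detected with uniformly vanishing errors if and only if $m\ge 2d+2$. If $s\ge 2p$ and the orthonormalized null basis also lies in a Hölder ball of order $s$, the minimax separation rate is $(m^2N)^{-s/(4s+p)}$ throughout the range $m\ge 2d+2$, $N\ge d+2$. Under the same smoothness conditions, a version of the statistic that uses $2d+2$ observations per sample has a standard normal null limit. For $d\ge2$ and fixed $m$, the rate is unattainable without the restriction on the basis.

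*Keywords:* density ratio model; exponential family; goodness-of-fit test; grouped observations; incidental parameters; minimax separation rate

## 1. Introduction

The same variable is often recorded in many related populations, each of which supplies too few observations to reveal its own density. For example, Qiu *et al.* (2024) studied age at admission to intensive care in 940 diagnostic groups, of which only 75 had 75 or more patients. Useful density estimates then have to borrow from the other groups, and they are only as reliable as the model that links the groups.

For $k=1,\ldots,N$, let $X_{k1},\ldots,X_{km}$ be a random sample from a density $h_k$, the $N$ samples being independent. The density ratio model of dimension $d$ (Anderson 1979) states that

$$h_k(t)=g(t)\exp\{\alpha_k+r(t)\beta_k\},\qquad k=1,\ldots,N, \tag{1.1}$$

where $g$ is a shared carrier and $r=(r_1,\ldots,r_d)$ is a row vector of basis functions. By Bayes's theorem, (1.1) is a multinomial logistic regression of the population label on the features $r(t)$. For $N=2$ and known $r$, Cheng and Chu (2004) showed that pooling under (1.1) reduces the asymptotic variance of a kernel density estimate. They also proposed an $L_2$ test of the model, since the gain can turn into a loss when the model is wrong. For several samples, see Efron and Tibshirani (1996) and Fokianos (2004), and for the effects of a wrong basis, see Fokianos and Kaimi (2006).

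In applications $r$ is seldom known. The assumption behind pooling is then that (1.1) holds for *some* $g$ and *some* $r$. This paper studies tests of that assumption. The null hypothesis contains $d+1$ unknown functions and $Nd$ unknown parameters, and no individual $h_k$ can be estimated consistently when $m$ is bounded. For log-densities in a Hölder ball of order $s$ on $[0,1]^p$, we obtain two main results.

1. As $N\to\infty$, the model is uniformly testable if and only if $m\ge2d+2$. With $2d+1$ observations per sample, some populations far from every model of dimension $d$ cannot be told from populations that obey one.
2. If $s\ge2p$ and the orthonormalized null basis is bounded in the same Hölder norm, the smallest detectable lack of fit is of order $(m^2N)^{-s/(4s+p)}$. This holds for many small samples, for a few large ones, and in between, with no logarithmic loss. The basis need not be identifiable.

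Section 2 defines the problem and explains where $2d+2$ comes from. The first result is in Section 3. Section 4 gives the second, together with a normal approximation for $p$-values. Section 5 gives the example behind the impossibility result, which also shows that a restriction on the basis is needed for the rate. Section 6 has some final remarks, and all proofs are in the Appendix.

We end this section with the closest earlier work. The tests of Qin and Zhang (1997), Zhang (1999; 2001), Cheng and Chu (2004) and Bondell (2007) concern a specified basis and large samples. Zhang and Chen (2022) and Qiu *et al.* (2024) estimate the basis by principal components of log-densities, and their theory requires the samples used for this purpose to grow. Steyer and Greven (2023) propose a method for sparsely sampled densities. The case $d=0$ is that of testing homogeneity of many samples, studied by Zhan and Hart (2014) and, for multinomial data, by Cai *et al.* (2024). Nearest to our first result is the theorem of Vandermeulen and Scott (2019) that a mixture of $d+1$ distributions is determined, among all finite mixtures, by groups of size $2d+2$ and in general by no smaller groups. Any $d+1$ positive densities satisfy (1.1), and our impossibility example uses their idea, which goes back to binomial mixtures (Teicher 1963). The new point is that the same group size suffices, uniformly in $N$, to test an unknown exponential family with arbitrarily many distinct members. We know of no earlier test of this hypothesis that has been proved consistent for bounded $m$.

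## 2. Motivation and formal definitions

Let $I=[0,1]^p$, $d\ge1$, $q=d+1$ and $N\ge d+2$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L_2$ norms and inner products. For $x=(x_1,\ldots,x_j)\in I^j$ and a density or density ratio $f$, write $f(x)=\prod_i f(x_i)$. Let $\|f\|_{(s)}$ be the Hölder norm of order $s>0$. It bounds the derivatives of $f$ up to the largest integer order $j<s$, and the Hölder constants of exponent $s-j$ of those of order $j$.

A candidate model is a pair $\theta=(a,r)$, where $a$ stands for $\log g$. Its lack of fit is defined by

$$\Delta(\theta)^2=\frac1N\sum_{k=1}^N D_k(\theta),\qquad D_k(\theta)=\min_{\alpha,\beta}\|\log h_k-a-\alpha-r\beta\|^2 .$$

Let $\Delta$ be the infimum of $\Delta(\theta)$ over all square integrable $a,r_1,\ldots,r_d$. Put

$$\phi_k=\log h_k-\int\log h_k,\qquad \psi_k=\phi_k-N^{-1}\sum_l\phi_l,$$

and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $N^{-1}\sum_k\psi_k\otimes\psi_k$. The singular value decomposition gives

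$$\Delta^2=\sum_{j>d}\lambda_j=\min_{P\in\mathcal P}\frac1N\sum_{k,l}P_{kl}\langle\phi_k,\phi_l\rangle, \tag{2.1}$$

where $\mathcal P$ is the set of orthogonal projections on $\mathbb R^N$ of rank $N-d-1$ that annihilate constant vectors. Model (1.1) holds for some $g$ and $r$ exactly when $\Delta=0$.

The densities are non-random, and our basic assumption is the following.

(A1) $\|\log h_k\|_{(s)}\le L$ for every $k$, where $s>0$ and $L>0$.

Let $\mathcal H$ be the set of arrays $(h_1,\ldots,h_N)$ satisfying (A1), and let $\mathcal H_0\subset\mathcal H$ be the set on which $\Delta=0$. Let $\mathcal R(B)$ consist of all $r$ such that $1,r_1,\ldots,r_d$ are orthonormal in $L_2(I)$ and $\max_j\|r_j\|_{(s)}\le B$. Let $\mathcal H_0(B)\subset\mathcal H_0$ be the set on which (1.1) holds with some $r\in\mathcal R(B)$. For a null set $\mathcal N$, the minimax error at separation $\varepsilon$ is

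$$\mathcal E(\mathcal N,\varepsilon)=\inf_\varphi\Big\{\sup_{\mathcal N}\mathrm E\varphi+\sup_{\mathcal H\cap\{\Delta\ge\varepsilon\}}\mathrm E(1-\varphi)\Big\},$$

the infimum being over all tests $\varphi$.

To see why $2d+2$ should matter, suppose that $x,y\in I^q$ satisfy $\sum_i r(x_i)=\sum_i r(y_i)$. Under (1.1),

$$h_k(x)/g(x)-h_k(y)/g(y)=0\qquad\text{for every }k. \tag{2.2}$$

This is the cancellation used in conditional inference (Andersen 1970). With $q=d+1$ points such pairs are plentiful, because a move of one point can be offset by moving the other $d$. Averaging (2.2) over $k$ would let violations of opposite signs cancel, so we must average its square. The square has degree $2d+2$ in $h_k$, and estimating it takes $2d+2$ observations from one sample. It remains to deal with the unknown $g$ and $r$, and to show that a small violation of (2.2) implies a comparably small lack of fit.

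## 3. The critical sample size

The average joint density of $2q$ observations from one sample is

$$H(x,y)=\frac1N\sum_k h_k(x)h_k(y),\qquad x,y\in I^q .$$

Define a pseudo-metric $\delta$ on $I^q$ by

$$\delta(x,y)^2=2-\frac{2H(x,y)}{\{H(x,x)H(y,y)\}^{1/2}}. \tag{3.1}$$

Let $M(\varepsilon)$ be the largest number of points of $I^q$ whose pairwise $\delta$-distances exceed $\varepsilon$. It depends on $H$ alone, and its growth as $\varepsilon\to0$ decides whether a model exists.

**Theorem 3.1.** *Suppose the $h_k$ are continuous and $|\log h_k|\le L$. There are $c,C>0$, depending only on $d$ and $L$, such that for $0<\varepsilon\le1$,*

$$M(\varepsilon)\le C\varepsilon^{-d}\quad\text{if }\Delta=0, \tag{3.2}$$

*while in all cases*

$$M(\varepsilon)\ge c(\lambda_1\cdots\lambda_{d+1})^{1/2}\varepsilon^{-d-1}. \tag{3.3}$$

**Theorem 3.2.** *Assume* (A1), *and let $N\to\infty$ with $m$ fixed.*

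(a) *If $m\le2d+1$, there are $\varepsilon_0>0$ and $B_0<\infty$ such that $\mathcal E\{\mathcal H_0(B_0),\varepsilon_0\}\to1$. In particular, $\mathcal E(\mathcal H_0,\varepsilon_0)\to1$.*

(b) *If $m\ge2d+2$, there is $\gamma=\gamma(d,p,s)>0$ such that $\mathcal E(\mathcal H_0,N^{-\gamma})\to0$.*

**Remark 3.1.** The test in (b) estimates $H$ by a histogram and rejects when the estimated $M(\varepsilon)$ exceeds $\varepsilon^{-d-1/2}$. It fits neither a carrier nor a basis, and it works for every $s>0$.

**Remark 3.2.** The quantity $\delta(x,y)$ is the distance between the normalized likelihood vectors of $x$ and $y$. Thus $2q$ observations reveal the geometry of the minimal sufficient statistic for $q$ observations. Theorem 3.1 can be read as a quantitative version of the Darmois–Koopman–Pitman theorem that only exponential families admit a sufficient reduction of dimension (Koopman 1936; Barndorff-Nielsen and Pedersen 1968).

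## 4. An $L_2$ statistic and the minimax separation rate

The exponent in Theorem 3.2(b) is small. To obtain the exact rate we add one assumption.

(A2) $s\ge2p$, and $B$ is large enough for $\mathcal R(B)$ to be non-empty.

For scalar observations, $s\ge2$ asks for one Lipschitz derivative. Put

$$\rho=(m^2N)^{-s/(4s+p)},\qquad J=\lceil\rho^{-1/s}\rceil^p .$$

Divide $I$ into $J$ equal cubes, called cells. Let $\Pi$ be the orthogonal projection onto the functions that are polynomials of degree less than $s$ on each cell, and let $K(t,y)$ be its kernel. Let $\Theta=\{(a,r):\|a\|_{(s)}\le L,\ r\in\mathcal R(B)\}$ and $\Delta_B=\inf_\Theta\Delta(\theta)$. Taking $a=\log h_1$ shows that $\Delta_B=0$ on $\mathcal H_0(B)$. The definition of the statistic $T$ depends on whether $N\ge J$.

*Many samples: $N\ge J$.* For each $r\in\mathcal R(B)$, Lemma A.2 constructs probability densities $w(v,\cdot)$ on $I^d$, indexed by $v\in\mathbb R^d$ with $|v|<2b$, where $b$ is a constant. If $z$ has density $w(v,\cdot)$, the law of $v+\sum_l r(z_l)$ does not depend on $v$. Fix a smooth function $0\le\zeta\le1$ that equals 1 near the origin, with support so small that $\zeta(t-t')\ne0$ implies $|r(t)-r(t')|\le b$ for all $r\in\mathcal R(B)$. For $\theta\in\Theta$ and a density $h$, let

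$$f=he^{-a},\qquad \Phi(v)=\int f(z)w(v,z)\,\mathrm dz,\qquad \Phi^+=(\Phi,\nabla\Phi).$$

Our version of the left side of (2.2) is the $\mathbb R^{d+1}$-valued residual

$$R_\theta h(t,t')=\zeta(t-t')\big[f(t)\,\Phi^+\{r(t)-r(t')\}-f(t')\,\Phi^+(0)\big]. \tag{4.1}$$

The key fact, Lemma A.3, is that $\|R_\theta h_k\|^2$ lies between constant multiples of $D_k(\theta)$. The gradient in $\Phi^+$ is what gives the lower bound with no loss of derivatives.

The residual has degree $d+1$ in $h$. With $w^+=(w,\nabla_vw)$, put

$$\begin{aligned}\omega_1(t,t',z)&=\zeta(t-t')\,e^{-a(t)-\sum_l a(z_l)}\,w^+\{r(t)-r(t'),z\},\\ \omega_2(t,t',z)&=\zeta(t-t')\,e^{-a(t')-\sum_l a(z_l)}\,w^+(0,z).\end{aligned}$$

A block $(y,z)\in I\times I^d$ of $q$ observations then gives the estimate

$$u_\theta(y,z)(t,t')=K(t,y)\,\omega_1(t,t',z)-K(t',y)\,\omega_2(t,t',z). \tag{4.2}$$

Form $2\ell$ disjoint blocks from sample $k$, where $\ell=\lfloor m/(2q)\rfloor$. Let $U_k(\theta)$ and $U_k'(\theta)$ be the averages of (4.2) over the first and the last $\ell$ blocks. Let $\Theta_\rho\subset\Theta$ be a $\rho$-net of smallest cardinality for the supremum norm, and define

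$$T_1(\theta)=\frac1N\sum_k\langle U_k(\theta),U_k'(\theta)\rangle,\qquad T=\min_{\theta\in\Theta_\rho}T_1(\theta).$$

*Few samples: $N<J$.* Now the individual densities can be estimated. Let $\hat h_k$ and $\hat h_k'$ be the averages of $K(\cdot,X_{ki})$ over two disjoint sets of $\lfloor m/2\rfloor$ observations. Let $\operatorname{lg}$ be a function on $\mathbb R$ with bounded first and second derivatives that equals the logarithm on $[e^{-L},e^L]$. Write $\Pi_0f=\Pi f-\int f$, $\hat\phi_k=\Pi_0\operatorname{lg}\hat h_k$ and $\hat\phi_k'=\Pi_0\operatorname{lg}\hat h_k'$. In view of (2.1), define

$$T_2(P)=\frac1N\sum_{k,l}P_{kl}\langle\hat\phi_k,\hat\phi_l'\rangle,\qquad T=\min_{P\in\mathcal P}T_2(P).$$

The next theorem holds whether or not the model is true. In it and in Theorem 4.2, the constants depend only on $d,p,s,L,B$ and $\eta$.

**Theorem 4.1.** *Assume* (A1), (A2), *$m\ge2d+2$ and $N\ge d+2$. For each $\eta\in(0,1)$ there are $c,C>0$ such that, with probability at least $1-\eta$,*

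$$c\Delta^2-C\rho^2\le T\le C\Delta_B^2+C\rho^2. \tag{4.3}$$

*If $N\ge J$, then with the same probability,*

$$c\Delta(\theta)^2-C\rho^2\le T_1(\theta)\le C\Delta(\theta)^2+C\rho^2\quad\text{for all }\theta\in\Theta_\rho. \tag{4.4}$$

**Theorem 4.2.** *Assume* (A1) *and* (A2). *For each $\eta\in(0,1)$ there are $c_*,C_*>0$ such that, for all $m\ge2d+2$ and $N\ge d+2$ with $m^2N\ge C_*$,*

$$\mathcal E\{\mathcal H_0(B),C_*\rho\}\le\eta,\qquad \mathcal E\{\mathcal H_0(B),c_*\rho\}\ge1-\eta .$$

*The first bound is attained by rejecting when $T$ exceeds a constant multiple of $\rho^2$.*

**Remark 4.1.** The lower bound is proved for the simple null hypothesis that every $h_k$ is uniform. So, once $m$ reaches $2d+2$, the unknown carrier, the unknown basis and the $Nd$ parameters together cost only a constant factor. The $\beta_k$ need not span $\mathbb R^d$, and they may all be equal. For fixed $N$ the rate is the classical $m^{-2s/(4s+p)}$ of Ingster (1987). For fixed $m$ it is $N^{-s/(4s+p)}$.

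**Remark 4.2.** Let $N\ge J$ and let $\hat\theta$ minimize $T_1$. By (4.4), $(T+C\rho^2)/c$ is an upper confidence bound for $\Delta(\hat\theta)^2$, valid over all of $\mathcal H$. Moreover $\Delta(\hat\theta)\le C'(\Delta_B+\rho)$ on the same event. The procedure therefore supplies a model with which to pool, together with a bound on its misspecification.

The critical value in Theorem 4.2 is conservative. For small samples it can be replaced by a normal quantile, at an arbitrarily small cost in rate. Assign each sample, by an independent fair coin, to a fitting set $\mathcal A$ or a checking set $\mathcal B$. Let $\hat\theta$ now minimize $\sum_{k\in\mathcal A}\langle U_k(\theta),U_k'(\theta)\rangle$ over $\Theta_\rho$. For $k\in\mathcal B$, let $Z_k$ be $\langle U_k(\hat\theta),U_k'(\hat\theta)\rangle$ computed with $J'$ equal cubes in place of $J$, and put

$$Z=\sum_{k\in\mathcal B}Z_k\Big/\Big(\sum_{k\in\mathcal B}Z_k^2\Big)^{1/2}.$$

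**Theorem 4.3.** *Assume* (A1), (A2) *and $m=2d+2$. Let $N\to\infty$, $J'/J\to\infty$ and $J'/N\to0$. Along any sequence of arrays in $\mathcal H_0(B)$, $Z$ converges in distribution to the standard normal. Along any sequence in $\mathcal H$ with $\Delta\,(N/J')^{1/4}\to\infty$, $Z\to\infty$ in probability.*

Here $(J'/N)^{1/4}$ is of order $\rho\,(J'/J)^{1/4}$, and $J'/J$ may diverge as slowly as desired.

## 5. An example

Fix a smooth function $\xi$, supported in the interior of $I$, with $\int\xi=0$ and $\int\xi^2=1$. For $0<\tau\le1$ and a small constant $\kappa>0$, let

$$f_j(t)=1+j\sigma\,\xi(t/\tau),\qquad \sigma=\kappa\tau^s,\qquad j=0,1,\ldots,2q. \tag{5.1}$$

The weights $2^{1-2q}\binom{2q}{j}$ sum to 1 over the odd $j$, and also over the even $j$. The *odd prior* draws $h_1,\ldots,h_N$ independently from the $f_j$ with odd $j$, using these weights. The *even prior* is defined likewise.

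The odd prior uses $d+1$ densities, so it always satisfies (1.1). The even prior uses $d+2$ densities that lie in no model of dimension $d$. Yet the two priors give the data exactly the same law when $m\le2d+1$. Taking $\tau=1$ yields Theorem 3.2(a), and letting $\tau\to0$ yields the following result.

**Theorem 5.1.** *Assume* (A1), *fix $m\ge2d+2$, and put $\gamma^*=(2qs+p)/\{4q(2s+p)\}$. For each $\eta\in(0,1)$ there is $c>0$ such that $\mathcal E(\mathcal H_0,cN^{-\gamma^*})\ge1-\eta$ for all large $N$.*

We have $\gamma^*<s/(4s+p)$ exactly when $2s(d-1)>p$, which holds under (A2) for every $d\ge2$. For such $d$, Theorem 4.2 becomes false if $\mathcal H_0(B)$ is replaced by $\mathcal H_0$.

## 6. Final remarks

Under (A1), the assumption that justifies pooling can be checked without specifying a basis, and $2d+2$ observations per sample are needed to do so. The necessity refers to the composite hypothesis, and a particular specified basis may be testable with fewer. Our results concern densities bounded away from zero on a cube. We have not determined the exact rate for $s<2p$, or for the unrestricted null $\mathcal H_0$ with $m$ fixed. The procedures of Section 4 use $s$, $L$ and $B$, and we do not have a polynomial-time method for minimizing $T_1$.

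## Appendix

Throughout, $c$ and $C$ are positive constants that depend only on the fixed quantities in the statement being proved. Bounds in $O_p$ notation are uniform over the admissible $m$, $N$ and arrays. We use three standard facts.

- *Andréief's identity.* For $f_1,\ldots,f_n\in L_2(\nu)$, $\int\det[f_j(x_i)]^2\,\mathrm d\nu^n=n!\det[\langle f_i,f_j\rangle]$.
- *Bernstein's inequality.* A sum of independent centred variables, each bounded by $A$ and with total variance at most $V$, exceeds $(2Vx)^{1/2}+Ax$ in absolute value with probability at most $2e^{-x}$.
- *Entropy.* A Hölder ball of order $s$ on $I$ has supremum-norm $\varepsilon$-entropy at most $C\varepsilon^{-p/s}$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence $\log|\Theta_\rho|\le CJ$.

Banakh *et al.* (2019) showed that the $q$-fold sum of a continuum that affinely spans $\mathbb R^q$ has an interior point. We need a quantitative statement of this kind.

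**Lemma A.1.** *Let $\Gamma:I\to\mathbb R^q$ be continuous, let $t_0,\ldots,t_q\in I$, and let $V$ be the matrix with columns $v_i=\Gamma(t_i)-\Gamma(t_0)$. Then $A=\{\sum_{i=1}^q\Gamma(x_i):x\in I^q\}$ has volume at least $|\det V|$.*

**Proof.** We may assume that $V$ is invertible. Put $\Gamma_i(u)=\Gamma\{t_0+u(t_i-t_0)\}$ for $0\le u\le1$, and extend $\Gamma_i$ continuously to $\mathbb R$ by $\Gamma_i(u+1)=\Gamma_i(u)+v_i$. For $u\in\mathbb R^q$ we have $\sum_i\Gamma_i(u_i)=Vu+F(u)$, where $F$ is bounded and continuous. For any $y$, the map $u\mapsto V^{-1}\{y-F(u)\}$ has a fixed point by Brouwer's theorem, and at that point $y=\sum_i\Gamma_i(u_i)$. So the translates of the compact set $A$ by the lattice $V\mathbb Z^q$ cover $\mathbb R^q$, which gives the bound. □

**Proof of Theorem 3.1.** Give $\mathbb R^N$ the norm $|y|_N=(N^{-1}\sum_ky_k^2)^{1/2}$. For $x\in I^q$, let $e(x)$ be the vector $\{h_k(x)\}_k$ divided by its norm, so that $\delta(x,y)=|e(x)-e(y)|_N$. Let $\Psi(x)=\{\sum_i\psi_k(x_i)\}_k$ and $\mu=(q\int\log h_k)_k$.

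Then $e(x)$ is the normalization of the coordinatewise exponential of $\Psi(x)+\mu$. Conversely, $\Psi(x)$ is obtained by centring the vector $\log e(x)-\mu$. The coordinates of $\Psi$ and $\mu$ are bounded, and those of $e$ lie between positive constants. Both maps are therefore Lipschitz, and

$$c\,|\Psi(x)-\Psi(y)|_N\le\delta(x,y)\le C\,|\Psi(x)-\Psi(y)|_N. \tag{A.1}$$

If $\Delta=0$, then $\Psi(I^q)$ is a bounded subset of a subspace of dimension at most $d$, and (3.2) follows.

For (3.3), assume $\lambda_q>0$. The singular value decomposition reads $\{\psi_k(t)\}_k=\sum_j\lambda_j^{1/2}u_j(t)y_j$. Here the $y_j$ are orthonormal for $|\cdot|_N$, and the $u_j$ are continuous, orthonormal in $L_2(I)$ and orthogonal to 1. Let $\Gamma=(\lambda_j^{1/2}u_j)_{j\le q}$. Andréief's identity, applied to 1 and the components of $\Gamma$, gives points $t_0,\ldots,t_q$ for which $|\det V|\ge(\lambda_1\cdots\lambda_q)^{1/2}$ in Lemma A.1.

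The set $A$ of that lemma is the orthogonal projection of $\Psi(I^q)$ on the span of $y_1,\ldots,y_q$. A maximal $\varepsilon$-separated set is an $\varepsilon$-cover, so by (A.1) $A$ is covered by $M(\varepsilon)$ balls of radius $C\varepsilon$. Comparing volumes gives (3.3). □

**Proof of Theorem 3.2(b).** Let $s'=\min(s,1)$, $j=\lceil N^{1/(2s'+4qp)}\rceil$, $\nu=s'/(6s'+12qp)$ and $\varepsilon=N^{-\nu}$. Let $\hat H$ be the histogram on $I^{2q}$, with bins of side $1/j$, formed from the first $2q$ observations of each sample. The variances of the relative bin frequencies sum to at most $1/N$. Hence

$$\mathrm E\|\hat H-H\|_\infty\le C(j^{-s'}+j^{2qp}N^{-1/2})\le C\varepsilon^3 .$$

Define $\hat\delta^2$ by inserting $\hat H$ in (3.1), with value 0 if the denominator vanishes. Since $H\ge c$, we have $\sup|\hat\delta^2-\delta^2|\le\varepsilon^2$ with probability tending to 1 uniformly over $\mathcal H$. Let $\hat M$ be the largest number of points with pairwise $\hat\delta^2>2\varepsilon^2$. On this event, $M(2\varepsilon)\le\hat M\le M(\varepsilon)$.

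Reject when $\hat M>\varepsilon^{-d-1/2}$. By (3.2), the size tends to 0.

For the power, approximate the $\psi_k$ by step functions on $i^p$ equal cubes. This shows that $\sum_{l>i^p}\lambda_l\le Ci^{-2s'}$, and so $\Delta^2\le i^p\lambda_q+Ci^{-2s'}$ for every integer $i\ge1$. Taking $i$ to be a large multiple of $\Delta^{-1/s'}$, rounded up, gives $\lambda_q\ge c\Delta^{2+p/s'}$. By (3.3),

$$\hat M\ge c\,\Delta^{q(2+p/s')/2}\,\varepsilon^{-d-1}.$$

This exceeds $\varepsilon^{-d-1/2}$ for large $N$ whenever $\Delta\ge N^{-\gamma}$ with $\gamma<\nu/\{q(2+p/s')\}$. □

**Proofs of Theorems 3.2(a) and 5.1.** For small $\kappa$, the densities (5.1) exceed $1/2$ and satisfy (A1) for all $\tau\le1$. The odd prior is supported on $\mathcal H_0$. When $\tau=1$ it is supported on $\mathcal H_0(B_0)$ for some $B_0$, since its log-ratios are $d$ fixed smooth functions.

We first bound $\Delta$ under the even prior. For a unit vector $y\in\mathbb R^q$,

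$$\sum_{i=1}^qy_i\log(1+2i\sigma\xi)=\sum_{l=1}^qb_l\sigma^l\xi^l+O(\sigma^{q+1}),\qquad b_l=\frac{(-1)^{l-1}}{l}\sum_iy_i(2i)^l .$$

Invertibility of the Vandermonde matrix gives $\max_l|b_l|\ge c$, and $1,\xi,\ldots,\xi^q$ are linearly independent. Rescaling to the cube $\tau I$, we find for small $\kappa$ that $\sum_iy_i\log(f_{2i}/f_0)$ is at $L_2$ distance at least $c\sigma^q\tau^{p/2}$ from the constants.

Given any $\theta$, let $\beta_i$ and $e_i$ be the coefficient vector and the residual in the best fit to $\log f_{2i}$, for $0\le i\le q$. Since $q>d$, some unit $y$ satisfies $\sum_{i\ge1}y_i(\beta_i-\beta_0)=0$. Then $\sum_iy_i\log(f_{2i}/f_0)$ differs from $\sum_iy_i(e_i-e_0)$ by a constant, so $\max_i\|e_i\|\ge c\sigma^q\tau^{p/2}$. With prior probability tending to 1, each $f_{2i}$ occurs at least $cN$ times, and then

$$\Delta\ge c\kappa^q\tau^{qs+p/2}. \tag{A.2}$$

Next we compare the laws of the data. The density of one sample from $f_j$ is

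$$\sum_{A\subset\{1,\ldots,m\}}(j\sigma)^{|A|}\prod_{i\in A}\xi(x_i/\tau),$$

and $\sum_j(-1)^j\binom{2q}{j}j^l=0$ for $l<2q$. So the two mixture densities of one sample differ only in the terms with $|A|\ge2q$. If $m\le2d+1$ there are no such terms. The two laws of the data then coincide, and (A.2) with $\tau=1$ proves Theorem 3.2(a).

For fixed $m\ge2q$, the $\chi^2$ divergence for one sample is at most $C(\sigma^2\tau^p)^{2q}$. With $\tau=N^{-1/\{2q(2s+p)\}}$ this equals $C\kappa^{4q}/N$. The divergence for all $N$ samples is then at most $\exp(C\kappa^{4q})-1$, which is arbitrarily small for small $\kappa$. The right side of (A.2) is $c\kappa^qN^{-\gamma^*}$, and Theorem 5.1 follows. □

From now on, (A1) and (A2) are in force.

**Lemma A.2.** *There are $b,C>0$ such that each $r\in\mathcal R(B)$ has a family of probability densities $w(v,\cdot)$ on $I^d$, $|v|<2b$, with the following properties.*

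(i) *If $z$ has density $w(v,\cdot)$, the law of $v+\sum_lr(z_l)$ does not depend on $v$.*

(ii) *The function $w$ and its derivatives in $v$ are continuous. Every weak derivative of $w$ of order at most $2p+1$ in $v$, and at most one in each coordinate of $z$, is bounded by $C$.*

**Proof.** Poincaré's inequality on $I$ gives $\|\nabla(r\beta)\|\ge\|r\beta\|=|\beta|$. Hence the functions $(t,i)\mapsto\partial_ir_j(t)$ on $I\times\{1,\ldots,p\}$ have Gram determinant at least 1. By Andréief's identity, there are indices $i_1,\ldots,i_d$ and a point $z\in I^d$ at which $|\det[\partial_{i_l}r_j(z_l)]|\ge p^{-d/2}$.

Let $z^\perp$ list the coordinates of $z$ other than the $i_l$th coordinate of each $z_l$, and put

$$S(z)=\Big(\sum_lr(z_l),\,z^\perp\Big)\in\mathbb R^{dp}.$$

The determinant above is $\pm\det S'(z)$, and $S'$ is uniformly bounded and Lipschitz. After moving the point slightly away from the boundary, we obtain a ball $Q\subset I^d$ of constant radius and centre $z^0$ such that, in operator norm, $|S'(z^0)^{-1}|\le C$ and $|S'(z^0)^{-1}S'(z)-\mathrm{Id}|\le1/2$ on $Q$.

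By the inverse function theorem, $S$ is one-to-one on $Q$ and $\det S'$ has constant sign there. Moreover, the image of the concentric ball $Q'$ of half the radius contains a ball of constant radius $3b$ about $S(z^0)$. Take a smooth probability density $\chi$ on $\mathbb R^{dp}$ supported in $\{|u|\le b\}$, and set

$$w(v,z)=1_Q(z)\,|\det S'(z)|\,\chi\{S(z)-S(z^0)+(v,0)\}.$$

A change of variables shows that $w(v,\cdot)$ is a probability density under which $S(z)-S(z^0)+(v,0)$ has density $\chi$. This gives (i). Since $w$ vanishes outside $Q'$, the indicator creates no discontinuity. The derivatives in (ii) involve derivatives of $r$ of order at most $p+1\le s$, which are bounded. □

**Lemma A.3.** *For all $\theta\in\Theta$ and all $k$, $cD_k(\theta)\le\|R_\theta h_k\|^2\le CD_k(\theta)$.*

**Proof.** Write $f=h_ke^{-a}$ and $R=R_\theta h_k$. Both $f$ and $\Phi$ lie between positive constants, and $\nabla\Phi$ is bounded.

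For the upper bound, let $\alpha^*+r\beta^*$ be the projection of $\log f$ on the span of $1,r_1,\ldots,r_d$. Its coefficients are bounded, so $f^*=\exp(\alpha^*+r\beta^*)$ is bounded and $\|f-f^*\|^2\le CD_k(\theta)$. By Lemma A.2(i), the function $\Phi^*$ built from $f^*$ satisfies $\Phi^*(v)=\Phi^*(0)e^{-v\beta^*}$. Therefore (4.1) vanishes when $f$ is replaced by $f^*$. Replacing one factor at a time gives

$$|R(t,t')|\le C\big\{|f-f^*|(t)+|f-f^*|(t')+\|f-f^*\|\big\},$$

and the upper bound follows.

For the lower bound, put $\beta=-\nabla\log\Phi(0)$ and $e=\log f-r\beta$. Divide $I$ into a fixed number of equal cubes, so small that $\zeta(t-t')=1$ whenever $t$ and $t'$ lie in the union $E$ of two cubes with a common face. For such an $E$, choose $t'\in E$ with $\int_E|R(t,t')|^2\,\mathrm dt\le C\|R\|^2$.

The map $(y_0,y)\mapsto(\log y_0,\,y/y_0)$ is Lipschitz on bounded subsets of $\{y_0\ge c\}$. Apply it to the two vectors whose difference appears in (4.1). With $v(t)=r(t)-r(t')$, this gives, for $t\in E$,

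$$\big|\log f(t)+\log\Phi\{v(t)\}-\log\{f(t')\Phi(0)\}\big|+\big|\nabla\log\Phi\{v(t)\}+\beta\big|\le C|R(t,t')|.$$

Let $G(t)=\log\Phi\{v(t)\}+r(t)\beta$. The first term shows that $e+G$ is within $C\|R\|$ of a constant in $L_2(E)$. The second term and the chain rule give $|\nabla G(t)|\le C|R(t,t')|$. By Poincaré's inequality on the box $E$, $G$ is also within $C\|R\|$ of a constant in $L_2(E)$. Hence the same is true of $e$.

The function $e$ does not depend on $E$. If two boxes share a cube, their constants differ by at most $C\|R\|$. Chaining through the fixed number of boxes gives one constant $\alpha$ with $\|e-\alpha\|\le C\|R\|$. Thus $D_k(\theta)\le C\|R\|^2$. □

**Proof of Theorem 4.1.** The definitions of $\Pi$, $J$ and $\rho$ give

$$|K(t,y)|\le CJ\,1\{t,y\text{ in one cell}\},\qquad \|\Pi f-f\|_\infty\le C\rho\|f\|_{(s)},\qquad c\rho^2\le\frac{(J/N)^{1/2}}{m}\le C\rho^2. \tag{A.3}$$

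*Case 1: $N\ge J$.* Let $\mu_k(\theta)=\mathrm EU_k(\theta)$. By (A.3), $\|\mu_k-R_\theta h_k\|_\infty\le C\rho$. Hence $\|\mu_k\|_\infty\le C$ and, by Lemma A.3,

$$cD_k(\theta)-C\rho^2\le\|\mu_k(\theta)\|^2\le CD_k(\theta)+C\rho^2. \tag{A.4}$$

Write $T_1=A_0+A_1+A_2$, where

$$A_0=\frac1N\sum_k\|\mu_k\|^2,\qquad A_1=\frac1N\sum_k\langle\mu_k,\,U_k+U_k'-2\mu_k\rangle,\qquad A_2=\frac1N\sum_k\langle U_k-\mu_k,\,U_k'-\mu_k\rangle .$$

Consider $A_1$. By (A.3), $|\langle\mu_k,u_\theta(y,z)\rangle|$ is at most $C$ times the average, over the cell of $y$, of the function

$$t\mapsto\int\{|\mu_k(t,t')|+|\mu_k(t',t)|\}\,\mathrm dt'.$$

So it is bounded by $C$ and has second moment at most $C\|\mu_k\|^2$. Apply Bernstein's inequality to the $2N\ell$ independent blocks, with $x=\log(4|\Theta_\rho|/\eta)\le CJ$. With probability at least $1-\eta/2$, for all $\theta\in\Theta_\rho$,

$$|A_1|\le C\Big(\frac{A_0J}{N\ell}\Big)^{1/2}+\frac{CJ}{N\ell}\le\frac{A_0}{2}+C\rho^2. \tag{A.5}$$

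The last step uses $\ell\ge cm$, $J/N\le(J/N)^{1/2}$ and (A.3).

For $A_2$ a union bound would lose a factor $J^{1/2}$, so we use the smoothness of the weights instead. By Lemma A.2(ii), each scalar component of $(\omega_1,\omega_2)$ is continuous and has bounded weak derivatives of order at most one in each of its $(d+2)p$ coordinates. Expand each component in the functions $\prod_i\cos(\pi\nu_ix_i)$, with integers $\nu_i\ge0$. Let the index $\nu$ also record the component, let $c_\nu(\theta)$ be the coefficients, and put $[\nu]=\prod_i\max(1,\nu_i)$.

Integrate by parts once in each coordinate with $\nu_i>0$. The boundary terms vanish, and Bessel's inequality gives

$$\sup_{\theta\in\Theta}\sum_\nu[\nu]^2c_\nu(\theta)^2\le C .$$

Since $\sum_\nu[\nu]^{-2}<\infty$, the expansions converge absolutely and uniformly. Expression (4.2) is linear in the weights, so $u_\theta=\sum_\nu c_\nu(\theta)u_\nu$, where $u_\nu$ is (4.2) with a single cosine product as its only non-zero weight component. Correspondingly,

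$$A_2(\theta)=\sum_{\nu,\nu'}c_\nu(\theta)c_{\nu'}(\theta)A_{\nu\nu'},$$

where $A_{\nu\nu'}$ does not depend on $\theta$. It is an average of $N\ell^2$ uncorrelated terms, each the inner product of centred copies of $u_\nu$ and $u_{\nu'}$ from two different blocks of one sample.

By (A.3),

$$|\langle u_\nu(y,z),u_{\nu'}(y',z')\rangle|\le C+CJ\,1\{y,y'\text{ in one cell}\}. \tag{A.6}$$

The right side has second moment at most $CJ$. Centring in each block is an orthogonal projection and cannot increase the second moment. Hence $\mathrm EA_{\nu\nu'}^2\le CJ/(N\ell^2)\le C\rho^4$. The Cauchy–Schwarz inequality now gives

$$\mathrm E\max_{\theta\in\Theta_\rho}A_2(\theta)^2\le C\sum_{\nu,\nu'}[\nu]^{-2}[\nu']^{-2}\,\mathrm EA_{\nu\nu'}^2\le C\rho^4 .$$

Together with (A.4), (A.5) and Markov's inequality, this proves (4.4).

The coefficients that attain $D_k(\theta)$ are bounded on $\Theta$. So replacing $\theta$ by a nearest point of $\Theta_\rho$ increases each $D_k(\theta)^{1/2}$ by at most $C\rho$. Minimizing in (4.4) gives (4.3).

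*Case 2: $N<J$.* Now (A.3) and $s\ge2p$ imply

$$1/m\le C\rho^2,\qquad J^4\le C\rho^{-4p/s}\le C\rho^{-2}\le Cm. \tag{A.7}$$

By Taylor's theorem, $\hat\phi_k=\mu_k+e_k+\varrho_k$, where now

$$\mu_k=\Pi_0\operatorname{lg}(\Pi h_k),\qquad e_k=\Pi_0\{\operatorname{lg}'(\Pi h_k)(\hat h_k-\Pi h_k)\},\qquad \|\varrho_k\|\le C\|(\hat h_k-\Pi h_k)^2\| .$$

Similarly $\hat\phi_k'=\mu_k+e_k'+\varrho_k'$. From (A.3), and the second and fourth moments of a sample mean,

$$\|\mu_k-\phi_k\|\le C\rho,\qquad \mathrm E\|e_k\|^2\le CJ/m,\qquad \mathrm E\|\varrho_k\|^2\le C(J/m)^2. \tag{A.8}$$

For fixed $v$ with $\|v\|=1$, $\langle e_k,v\rangle$ is the centred sample mean of the function $\Pi\{\operatorname{lg}'(\Pi h_k)\Pi_0v\}$. This function has $L_2$ norm at most $C$ and supremum at most $CJ^{1/2}$. In particular, $\mathrm E\langle e_k,v\rangle^2\le C/m$.

For a fixed subspace $V$ of dimension at most $CJ$, let $|e|_V$ be the supremum of $\sum_ky_k\langle e_k,v\rangle$ over Euclidean unit vectors $y\in\mathbb R^N$ and unit $v\in V$. It is at most twice the maximum over $1/4$-nets of the two spheres, which contain at most $9^{N+\dim V}$ pairs. Apply Bernstein's inequality with $x$ a large multiple of $N+\dim V$. The resulting bound is $C(x/m)^{1/2}+CJ^{1/2}x/m$, and $Jx\le CJ^2\le Cm$. Thus

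$$|e|_V=O_p\big[\{(N+\dim V)/m\}^{1/2}\big]. \tag{A.9}$$

Regard $\mu$, $e$ and $\varrho$ as elements of $L_2(I)^N$, with $P$ acting on the index $k$. Then

$$NT_2(P)=\|P\mu\|^2+\langle P\mu,e+e'\rangle+\langle Pe,e'\rangle+W(P),$$

where $W(P)$ collects the terms containing $\varrho$ or $\varrho'$. The following bounds are uniform in $P$.

By (A.8) and the Cauchy–Schwarz inequality, $|W(P)|\le\|P\mu\|^2/4+O_p\{N(J/m)^{3/2}\}$. By (A.7), the last term is $O_p(N\rho^2)$.

For the linear term, let $P_*$ minimize $\|P\mu\|$ over $\mathcal P$. The variance bound above gives $\langle P_*\mu,e\rangle=\|P_*\mu\|\,O_p(m^{-1/2})$. The element $(P-P_*)\mu$ has rank at most $2q$ and norm at most $2\|P\mu\|$, and its components lie in $V=\operatorname{span}(\mu_1,\ldots,\mu_N)$. Its singular value decomposition gives $|\langle(P-P_*)\mu,e\rangle|\le C\|P\mu\|\,|e|_V$. The same holds for $e'$, so by (A.9) and (A.7),

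$$|\langle P\mu,e+e'\rangle|\le\|P\mu\|\,O_p\{(N/m)^{1/2}\}\le\|P\mu\|^2/4+O_p(N\rho^2).$$

For the quadratic term, let $G$ be the matrix with entries $\langle e_k,e_l'\rangle$. Since $\mathrm{Id}-P$ is a projection of rank $q$,

$$|\langle Pe,e'\rangle|\le|\operatorname{tr}G|+q\|G\|_{\rm op}.$$

Here $\mathrm E(\operatorname{tr}G)^2\le CNJ/m^2$. Also $\|G\|_{\rm op}\le|e|_{V'}\,|e'|_{V_0}$, where $V'$ is the span of the $e_l'$ and $V_0$ is the range of $\Pi_0$. Since $V'$ is independent of $e$, (A.9) applies to both factors. It gives $\|G\|_{\rm op}=O_p\{(NJ)^{1/2}/m\}$. By (A.3), the quadratic term is $O_p(N\rho^2)$.

We have shown that $T_2(P)$ differs from $\|P\mu\|^2/N$ by at most $\|P\mu\|^2/(2N)+O_p(\rho^2)$. By (2.1) and (A.8), $\min_P\|P\mu\|/N^{1/2}$ is within $C\rho$ of $\Delta$. Since $\Delta\le\Delta_B$, (4.3) follows. □

**Proof of Theorem 4.2.** Apply Theorem 4.1 with $\eta/2$ in place of $\eta$, and reject when $T>C\rho^2$. The size on $\mathcal H_0(B)$ is at most $\eta/2$, and so is the type II error whenever $c\Delta^2>2C\rho^2$.

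For the lower bound we use Ingster's random signs, drawn independently for each sample. The array $h_1=\cdots=h_N=1$ belongs to $\mathcal H_0(B)$. Let $\xi_i$ be the function $\xi$ of Section 5 with its argument rescaled to the $i$th cell, so that $\|\xi_i\|^2=1/J$. Let

$$h_k=1+\sigma\sum_{i=1}^J\epsilon_{ki}\xi_i,\qquad \sigma=\kappa J^{-s/p},$$

where the $\epsilon_{ki}$ are independent fair signs. For small $\kappa$ this array lies in $\mathcal H$, and $2^{-s}\kappa\rho\le\sigma\le\kappa\rho$. Under the uniform array, the likelihood ratio of the mixture has second moment

$$\Big[\mathrm E\Big(1+\frac{\sigma^2}{J}\sum_i\epsilon_{1i}\epsilon_{2i}\Big)^m\Big]^N\le\Big\{\cosh\frac{m\sigma^2}{J}\Big\}^{NJ}\le\exp\Big(\frac{Nm^2\sigma^4}{2J}\Big)\le e^{\kappa^4/2}.$$

For small $\kappa$, the total variation distance between the two laws is therefore at most $\eta/2$.

It remains to check the separation. Let $G$ have entries $J^{-1}\sum_i\epsilon_{ki}\epsilon_{li}$ for $k\ne l$ and zeros on the diagonal. Its Frobenius norm satisfies $\mathrm E\|G\|_F^2\le N^2/J$. For every $P\in\mathcal P$,

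$$\frac1{N\sigma^2}\sum_{k,l}P_{kl}\langle h_k-1,h_l-1\rangle=\frac{N-q-\operatorname{tr}\{(\mathrm{Id}-P)G\}}{N}\ge\frac1{d+2}-\frac{q^{1/2}\|G\|_F}{N}.$$

Also $\|\phi_k-(h_k-1)\|\le C\sigma^2$. When $m^2N$ is large, $J$ is large and $\sigma$ is small. Then (2.1) gives $\Delta\ge c\sigma$ with prior probability at least $1-\eta/2$. Hence every test has total error at least $1-\eta$. □

**Proof of Theorem 4.3.** Since $m$ is fixed, $J\to\infty$, $J=o(N)$, and $N\rho^2$ is of order $(NJ)^{1/2}\ge J$. The $D_k(\theta)$ are bounded. Apply Bernstein's inequality to the coin tosses and take a union bound over $\Theta_\rho$. With probability tending to 1, both sets have at least $N/4$ members and

$$\Big|\sum_{k\in\mathcal S}D_k(\theta)-\frac N2\Delta(\theta)^2\Big|\le\frac N4\Delta(\theta)^2+CN\rho^2\qquad\text{for }\theta\in\Theta_\rho,\ \mathcal S\in\{\mathcal A,\mathcal B\}. \tag{A.10}$$

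The proof of (4.4) applies to the samples in $\mathcal A$, with changed constants. Under the null hypothesis it gives $\sum_{\mathcal A}D_k(\hat\theta)=O_p(N\rho^2)$. By (A.10), also $\sum_{\mathcal B}D_k(\hat\theta)=O_p(N\rho^2)$. For any array, (A.10) gives $\sum_{\mathcal B}D_k(\hat\theta)\ge N\Delta^2/4-CN\rho^2$.

Now condition on the split and on the samples in $\mathcal A$. The $Z_k$ are independent. Since $J'\ge J$ for large $N$, their means are bounded and satisfy (A.4). As in (A.6), $|Z_k|\le CJ'$ and $\mathrm EZ_k^2\le CJ'$.

We need a matching lower bound. Let $(y,z)$ and $(y',z')$ be the two blocks of sample $k$, let $K$ now denote the kernel for $J'$ cubes, and put

$$\Omega(t,z,z')=\int\{\omega_1(t,u,z)\cdot\omega_1(t,u,z')+\omega_2(u,t,z)\cdot\omega_2(u,t,z')\}\,\mathrm du .$$

The cross terms between $\omega_1$ and $\omega_2$ are bounded, so

$$Z_k=\int K(t,y)K(t,y')\,\Omega(t,z,z')\,\mathrm dt+O(1).$$

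The function $\Omega$ is uniformly Lipschitz in $t$, and $\int K(t,y)K(t,y')\,\mathrm dt=K(y,y')$. Hence $Z_k-K(y,y')\Omega(y,z,z')$ has second moment $o(J')$, uniformly. The first component of $\omega_1(t,u,\cdot)$ has integral at least $c\zeta(t-u)$, so for every $t$,

$$\iint\Omega(t,z,z')\,\mathrm dz\,\mathrm dz'\ge\int\Big|\int\omega_1(t,u,z)\,\mathrm dz\Big|^2\mathrm du\ge c .$$

It follows that $\iint\Omega^2\,\mathrm dz\,\mathrm dz'\ge c$. Finally, $\iint K^2$ is the rank of the projection, which is at least $J'$. Since $h_k\ge c$, we obtain $\mathrm EZ_k^2\ge cJ'$ for large $N$.

Thus $V_N=\sum_{\mathcal B}\operatorname{var}Z_k$ is of exact order $NJ'$, and $|Z_k|\le CJ'=o(V_N^{1/2})$. By Lindeberg's theorem, $V_N^{-1/2}\sum_{\mathcal B}(Z_k-\mathrm EZ_k)$ is asymptotically standard normal. Also $\sum_{\mathcal B}\mathrm EZ_k^2=V_N+O(N)$ and $\operatorname{var}(\sum_{\mathcal B}Z_k^2)\le CNJ'^3=o(V_N^2)$. Hence $\sum_{\mathcal B}Z_k^2/V_N\to1$ in probability.

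Under the null hypothesis, $V_N^{-1/2}\sum_{\mathcal B}\mathrm EZ_k=O_p\{(J/J')^{1/2}\}$, which tends to 0. Under the stated alternatives, with probability tending to 1 it is at least $c\Delta^2(N/J')^{1/2}-o(1)$, which tends to infinity. Both assertions follow. □
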